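# A DATA-RATE THRESHOLD FOR LEARNING POMDPS WITH PARTIAL ONLINE STATE INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a POMDP with partial online state information (OSI), the state is a vector, and the agent reads $\tilde d$ coordinates of her choice at each step. Missing even one coordinate can make learning exponentially hard in the horizon $H$. We show that the deciding quantity is the rate at which the dynamics renews the state. If every state-action pair has at most $B$ successors, then sample complexity polynomial in $H$ is achievable if and only if $2^{\tilde d}>B$. This threshold does not depend on the dimension or the number of states, and it needs no revealing, decodability or reachability assumption. For fixed $\tilde d$ above the threshold, the worst-case dependence on the problem size $\nu$ is $\nu^{\Theta(\log\nu)}$. These results follow from a criterion in terms of a mistake bound on state trajectories, which is tight to a single mistake. For locally interacting systems that change at most $c$ coordinates per step, we show that $c+1$ queries give sample complexity polynomial in the dimension.

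## 1 INTRODUCTION

Learning a partially observable Markov decision process (POMDP) can require a number of episodes exponential in the horizon (Krishnamurthy et al., 2016). Most positive results therefore assume that observations are informative, through a revealing or decodability condition (Jin et al., 2020; Liu et al., 2022; Efroni et al., 2022), or that states are disclosed in hindsight (Lee et al., 2023).

Shi, Liang & Shroff (2023) asked how much direct access to the state is enough. In their model of **partial OSI**, the agent queries $\tilde d$ of the $d$ coordinates of the state at each step. One might hope to combine queries from different steps into a picture of the whole state. They showed that this can fail whenever $\tilde d<d$. Their tractable classes require either independent coordinates or an extra revealing sensor for the unqueried coordinates. This leaves the following question for coupled dynamics.

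**When can queries from different steps be combined, and how many coordinates per step does this take?**

**Our Contributions:** We introduce the *innovation* $\ell(m)$ of the dynamics. It is the number of mistakes needed to guess the entries of a state trajectory of length $m$. We compare it with the number $m\tilde d$ of entries that the agent can read in the same time.

**First,** we prove **lower bounds** (Theorem 1). Learning can be exponentially hard even if $\ell(m)\le m\tilde d+1$ for every $m$. Deterministic dynamics can force a quasi-polynomial cost. Small Shannon entropy of the transitions does not prevent exponential hardness.

**Second,** we prove our **main result** (Theorem 2). If $\ell(m)\le m\tilde d$ for some $m$, then learning is polynomial in $H$. For example, one query per step suffices for all deterministic dynamics with an unknown initial distribution. Two queries suffice for all dynamics with at most three successors. The bound involves no singular value and no minimum transition probability.

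**Third,** we treat **exponentially large state spaces** (Theorem 3). If at most $c$ coordinates change per step and interactions are local, then $c+1$ queries give sample complexity polynomial in $d$. The interaction graph may be unknown.

All guarantees compete with the best fully adaptive query-and-action policy. Appendix A discusses further related work and the origins of the techniques.

## 2 PROBLEM FORMULATION

### 2.1 The Episodic POMDP with Partial OSI

The state space is a known set $\mathcal S\subseteq\tilde{\mathbb S}^d$ of size $S\ge2$, where the alphabet $\tilde{\mathbb S}$ has size $q$. We write $\phi_i(s)$ for the $i$-th coordinate, or *sub-state*, of $s$. There are $A$ actions. A model $M$ consists of an initial distribution $\Delta_1$ and kernels $\mathbb P_h(\cdot|s,a)$ for $h<H$. The true model $M^*$ is unknown.

At step $h$, the following happens.

- (Step-i) The agent selects $I_h\subseteq[d]$ with $|I_h|=\tilde d$.
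- (Step-ii) She sees $o_h=\phi_{I_h}(s_h)$.
- (Step-iii) She takes action $a_h$ and receives the known reward $r_h(I_h,o_h,a_h)\in[0,1]$.
- (Step-iv) If $h<H$, the next state is drawn from $\mathbb P_h(\cdot|s_h,a_h)$.

Throughout, $Q=\binom d{\tilde d}$, $Z=q^{\tilde d}$ and $\Lambda=4dq$.

### 2.2 The Innovation of the Dynamics

Fix a window of steps $h,\dots,h+m-1\le H$ and actions $a_h,\dots,a_{h+m-2}$. A path $(x_h,\dots,x_{h+m-1})\in\mathcal S^m$ is *feasible* if all of its transitions have positive probability. Its first state is unrestricted.

Consider the following game. A feasible path is hidden from a guesser who knows the model and the actions. She is asked for entries $\phi_i(x_t)$, one at a time, **in order of non-increasing $t$**. Each entry is revealed after her guess.

**Definition 1.** *The innovation $\ell_M(m)$ is the least $\ell$ such that, for every window of length $m$ and every action sequence, some deterministic guesser always makes at most $\ell$ mistakes. For $m>H$ we set $\ell_M(m)=0$.*

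This is the mistake bound of Littlestone (1988), with the questions ordered in time.

**Proposition 1.**

*(a) If every $\mathbb P_h(\cdot|s,a)$ has at most $B$ points in its support, then $\ell_M(m)\le\log_2S+(m-1)\log_2B$.*

*(b) Let $\tilde{\mathbb S}$ be a field. Suppose $\mathbb P_h(\cdot|s,a)$ is supported in $F_{h,a}s+W_{h,a}$, where $F_{h,a}$ is linear and $W_{h,a}$ is an affine subspace of dimension at most $b$. Then $\ell_M(m)\le d+(m-1)b$.*

*(c) If every transition changes at most $c$ sub-states, then $\ell_M(m)\le d+(m-1)c$.*

*Proof.* (a) There are at most $SB^{m-1}$ feasible paths. Guess the most common value among those consistent with the answers so far. Each mistake at least halves their number.

(b) The feasible paths lie in an affine space of dimension at most $d+(m-1)b$. Guess according to any point of that space consistent with the answers. Each mistake lowers the dimension of the consistent subspace.

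(c) Guess the most recently revealed value of the same sub-state. First questions about a sub-state cause at most $d$ mistakes. Every other mistake exhibits a change of that sub-state between two consecutive questions about it, and these changes are distinct. □

### 2.3 Performance Metric

A policy $\pi$ chooses queries and actions from the entire observed history. Let $P_M^\pi$ be the law of the observed trajectory, and let $V^\pi$ be the expected total reward under $M^*$. A policy is $\epsilon$-optimal if $V^\pi\ge\sup_{\pi'}V^{\pi'}-\epsilon$. Sample complexity is the number of episodes needed to output such a policy with probability $1-\delta$. The notation $\tilde O$ hides factors polylogarithmic in its argument and in $1/\delta$.

## 3 PERILS OF READING TOO SLOWLY: LOWER BOUNDS

**Theorem 1. (Intractability)** *Let $\tilde d\ge1$ and $A,H\ge2$. For each item below, there is a family of models on $\mathcal S=\{0,1\}^d$ with the stated properties, on which finding a $\frac12$-optimal policy with probability $\frac23$ requires at least $A^{H-1}/3-1$ episodes.*

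*(i) $d=\tilde d+1$, and Proposition 1 applies with $B=2^{\tilde d}$, $b=\tilde d$ and $c=\tilde d+1$. In particular, $\ell_M(m)\le m\tilde d+1$ for all $m$.*

*(ii) $d=5\tilde d(H-1)+1$, and all transitions are deterministic.*

*(iii) $d=4\tilde d^2$, and $\Delta_1$ and every $\mathbb P_h(\cdot|s,a)$ have Shannon entropy $O(\log(2\tilde d))$.*

Item (i) is the parity form of the instance of Shi et al. (2023). We include it because it sits exactly at our threshold. Item (iii) explains why Definition 1 is combinatorial: the read rate can be exponentially larger than the Shannon entropy rate without making learning tractable.

### 3.1 Key Proof Ideas for Theorem 1

Each instance hides one bit, which records whether the actions so far match a password. In (i), the bit is a parity whose shares are redrawn at every step. In (ii), all masks are stored in the initial state and protected by an error-correcting code. In (iii), the bit is encoded by strings that are usually very sparse, and rare denser strings cancel the leakage. The proof is in Appendix B.

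## 4 TRACTABILITY WHEN QUERIES OUTPACE INNOVATION

**Class 1. (POMDPs with bounded innovation)** *For a known integer $m\ge1$, the model satisfies $\ell_M(m)\le m\tilde d$. The initial distribution, the transition probabilities and their supports are unknown.*

Algorithm 1 is the reward-free optimistic maximum likelihood method of Liu et al. (2023), with exploration that randomizes both queries and actions. Its input is a compact model class $\Theta$. Class 1 is compact, because passing to a limit can only remove feasible paths.

**Algorithm 1** Reward-Free OMLE with Random Queries

> Set $\Theta^1=\Theta$. For $k=1,\dots,K$:
>
> *Step-1:* choose a policy $\pi^k$ and models $M,M'\in\Theta^k$ that maximize $\|P^{\pi^k}_M-P^{\pi^k}_{M'}\|_1$.
>
> *Step-2:* for each $h\in[H]$, run one episode of $\pi^{k,h}$. This policy follows $\pi^k$ before step $h$, and uses independent uniform queries and actions from step $h$ on.
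>
> *Step-3:* let $\Theta^{k+1}$ contain the models of $\Theta^k$ whose log-likelihood on all data is within $\beta$ of the maximum over $\Theta$.
>
> Output an optimal policy of any model in $\Theta^K$.

**Theorem 2. (Sample complexity)** *For Class 1, with $\beta$ as in Appendix C, Algorithm 1 outputs an $\epsilon$-optimal policy with probability $1-\delta$ after*
$$\tilde O\left(A^{m+2}\,(4dq)^{8m\tilde d}\,S^3H^5/\epsilon^2\right)$$
*episodes.*

By Theorem 1(i), the condition $\ell_M(m)\le m\tilde d$ cannot be relaxed by even one mistake. Proposition 1 turns the two theorems into explicit thresholds.

**Corollary 1. (Data-rate thresholds)** *The worst-case sample complexity depends on $H$ as follows.*

| Dynamics | Polynomial in $H$ if | Window $m$ | Exponential in $H$ if |
|---|---|---|---|
| At most $B$ successors | $2^{\tilde d}>B$ | $\lceil\log_2S/(\tilde d-\log_2B)\rceil$ | $2^{\tilde d}\le B$ |
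| Linear, noise dimension $b$ | $\tilde d>b$ | $\lceil d/(\tilde d-b)\rceil$ | $\tilde d\le b$ |
| At most $c$ changes | $\tilde d>c$ | $\lceil d/(\tilde d-c)\rceil$ | $\tilde d<c$ |

**Remark 1.** Fix $\tilde d$ and $B<2^{\tilde d}$, and let $\nu=\max\{S,A,d,q\}$. Theorem 2 gives $\tilde O(\nu^{O(\log\nu)}H^5/\epsilon^2)$. Theorem 1(ii) with $A=S$ gives the lower bound $\nu^{\Omega(\log\nu)}$, with $H=O(\log\nu)$. Hence the quasi-polynomial order is optimal. In the last two rows, for fixed $\tilde d$, the upper bound is polynomial in $q^d$ whenever $A,d\le q$.

**Remark 2.** The exponent of $A$ is optimal up to an additive constant. For $H=m\ge2$, the instance in Theorem 1(i) has $2^{(m-1)\tilde d+1}$ feasible paths per action sequence, since its last transition is deterministic. It therefore belongs to Class 1, and it needs $A^{m-1}/3-1$ episodes.

### 4.1 Key Proof Ideas for Theorem 2

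For a triple $e=(I,o,a)$, let $T_h(e)=\mathbb P_{h,a}D_{I,o}$. Here $D_{I,o}$ is the diagonal indicator matrix of $\{s:\phi_I(s)=o\}$, and $\mathbb P_{h,a}$ is the column-stochastic transition matrix. We take $\mathbb P_{H,a}$ to be the identity.

A *word from step $h$* is a possibly empty sequence $w=(e_h,\dots,e_j)$ with $j\le H$. Put $T(w)=T_j(e_j)\cdots T_h(e_h)$. Let $\pi(w)$ be the product of the probabilities that $\pi$ assigns to the queries and actions in $w$. Then
$$P_M^\pi(\tau)=\pi(\tau)M(\tau),\qquad\text{where } M(\tau)=\mathbf 1^\top T(\tau)\Delta_1 .$$
The weights $\pi(w)$ of all words of length $n$ sum to $Z^n$.

**Lemma 1. (Stitching)** *Let $M$ be in Class 1 and $\kappa=\Lambda^{3m\tilde d}$. For every $h\le H+1$, every signed vector $f\in\mathbb R^{\mathcal S}$ and every policy $\pi$ starting at step $h$,*
$$\sum_{w=(e_h,\dots,e_H)}\pi(w)\,|\mathbf 1^\top T(w)f|\;\le\;\kappa\max_{|w|\le m}|\mathbf 1^\top T(w)f|,$$
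*where the maximum is over words from step $h$.*

Thus any difference between beliefs that some policy can ever detect is detectable within $m$ steps. This does not mean that the agent learns the state in $m$ steps. With one-hot states, for example, almost every query returns zeros.

**Idea I (Choose the queries backward in time):** A natural plan is to condition $f$ on one query after another until a single state remains. Forward in time this can fail, because the next transition may cancel the conditioned vector. We start at the end of the window instead. Moving one step back can only undo cancellations, so it never loses $\ell_1$ mass.

**Idea II (Charge each query to a mistake):** While the positive and negative parts nearly cancel, no single state carries most of the mass. Some query answer then retains a $1/\Lambda$ fraction of the mass and contradicts the guesser. She can be contradicted at most $m\tilde d$ times, so the cancellation ends before the queries run out.

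Appendix D proves Lemma 1 and Theorem 2.

## 5 TRACTABILITY IN HIGH DIMENSION UNDER LOCAL UPDATES

**Class 2. (POMDPs with local updates)** *Here $\mathcal S=\tilde{\mathbb S}^d$, the distribution $\Delta_1$ is known, and $c,p\ge1$ are known integers. Every transition changes at most $c$ sub-states. For each $h$, $a$ and $G\subseteq[d]$ with $|G|\le c$, the law of $\phi_G(s_{h+1})$ given $s_h$ and $a_h=a$ depends on at most $p$ sub-states of $s_h$. These parent sets and laws are unknown.*

Examples on bounded-degree graphs include uniformized epidemic models ($c=1$) and uniformized queueing networks with finite buffers ($c=2$).

**Theorem 3. (Sample complexity)** *Let $n=2p+c$, $H\ge2n$ and $\tilde d\ge c+1$. For Class 2, Algorithm 1 outputs an $\epsilon$-optimal policy with probability $1-\delta$ after*
$$\tilde O\left(2^{O(cn^2)}(Adq)^{O(n)}H^6/\epsilon^2\right)$$
*episodes.*

The query budget does not depend on $p$, so the agent may never see all the parents of an update at once.

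**Idea (Spread a large query over time):** Among any $c+1$ sub-states, at least one is unchanged by a transition. So for $|G|=c+1$ and any values $v_i$, every trajectory satisfies
$$\prod_{i\in G}\Big(\mathbb 1\{\phi_i(s_t)=v_i\}-\mathbb 1\{\phi_i(s_{t+1})=v_i\}\Big)=0.\tag{1}$$
Expanding (1) repeatedly rewrites a large simultaneous query as a signed sum of legal query sequences. The proof is in Appendix E.

## 6 DISCUSSION AND CONCLUSION

The hardness of partial OSI comes from dynamics that renew the state as fast as it is read. Once the agent reads faster, queries from different steps can always be combined, however the states are encoded.

Our thresholds are worst-case statements about classes, so an individual model with large innovation may still be easy. Our bounds concern samples and not running time. We leave two questions open. One is the borderline case $\tilde d=c$ in the last row of Corollary 1. The other is whether the first row can be made polynomial in $S$ when $A$ is constant.

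## A MORE RELATED WORK

**Restricted dynamics.** Jin et al. (2020) learn POMDPs with deterministic transitions, a deterministic initial state and separated emissions. Uehara et al. (2022) treat latent determinism with function approximation. Closest in spirit to our work, Sharan et al. (2017) count paths to learn sparse hidden Markov models. They assume random emissions, well-conditioned transitions and few short cycles, and their setting has no control. Guo et al. (2023) give the learner several observations of the *same* latent state, whereas our state moves between queries.

**Data rates and secrecy.** The name of our threshold comes from the data-rate theorems of control theory (Nair & Evans, 2004; Savkin, 2006). There the encoder is designed and the goal is estimation or stabilization. Here the coordinates are given and the goal is to learn unknown dynamics. Hiding a bit in refreshed parity shares is standard in cryptography (Ishai et al., 2003).

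**Techniques.** For $m=1$, the proof of Lemma 1 is a relative of the partial identification argument of Wigderson & Yehudayoff (2012). The passage from Lemma 1 to a sample bound follows the likelihood and elliptical potential analyses of Liu et al. (2022; 2023) and Chen et al. (2023). Those works take a conditioning inequality as a hypothesis. Our contribution is to derive one from the supports of the transitions alone. We give the remaining steps in full to keep the paper self-contained. Theorem 1(iii) adapts the dual polynomial of Špalek (2008).

## B PROOF OF THEOREM 1

### B.1 The Common Lock

For a password $\theta\in[A]^{H-1}$, set $z_1=1$ and $z_{h+1}=z_h\mathbb 1\{a_h=\theta_h\}$. For $h<H$, the state $s_h$ will determine $z_h$. The last transition leads deterministically to $(z_H,\dots,z_H)$. The only reward is at step $H$, where it is $1$ if the queried values are all $1$. Hence a policy's value is its probability of playing $\theta$.

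Suppose that, under every policy, the law of the first $H-1$ observed steps does not depend on $\theta$. Define a null environment with this same law and with $s_H=0$ always. Run a learner for $N$ episodes, and then run its output policy once.

Until $\theta$ is first played, environment $\theta$ and the null environment behave identically. So the probability $\rho_\theta$ that $\theta$ is played in these $N+1$ episodes is the same in both. In the null environment, $\sum_\theta\rho_\theta\le N+1$. A successful learner has $\rho_\theta\ge\frac23\cdot\frac12$ for every $\theta$. Therefore $N+1\ge A^{H-1}/3$.

It remains to encode $z_h$ so that the supposition holds.

### B.2 The Three Encodings

Let $\mu_0,\mu_1$ be distributions with disjoint supports and equal marginals on every $\tilde d$ coordinates. Drawing $s_h$ afresh from $\mu_{z_h}$ is then a valid encoding, where a state represents $1$ exactly when it lies in the support of $\mu_1$. We use this for (i) and (iii).

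**Item (i).** Let $\mu_z$ be uniform on the strings of parity $z$ in $\{0,1\}^{\tilde d+1}$. Any $\tilde d$ coordinates are uniform. Let $W$ be the even-weight subspace. The successors of $s$ form $s+W$ under the correct action and $W$ otherwise. The last transition is a linear map. This gives the stated values of $B$, $b$ and $c$.

**Item (ii).** Let $n=\tilde d(H-1)$. We choose $g_1,\dots,g_{H-1}\in\mathbb F_2^{5n}$ so that every nonempty sum of them has Hamming weight greater than $n$. For uniformly random vectors, a given sum fails with probability at most $2^{5n(h_2(1/5)-1)}<2^{-n}$, where $h_2$ is the binary entropy. There are fewer than $2^n$ sums, so a good choice exists.

Draw $x\in\mathbb F_2^{5n}$ uniformly at the start of the episode, and put
$$s_h=(x,\;z_h+\langle g_h,x\rangle),\qquad h<H.$$
Since $s_h$ determines $z_h$, the transitions are deterministic.

Fix a transcript of the first $H-1$ steps. Its actions and $\theta$ fix every $z_h$. Its observations prescribe at most $n$ coordinates of $x$ and some of the values $\langle g_h,x\rangle$. These distinct linear functionals are linearly independent, by the choice of the $g_h$. So the observations have probability $2^{-\text{(number of functionals)}}$, or $0$ if they give conflicting values to a coordinate of $x$. Neither case depends on $\theta$.

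**Item (iii).** Write $k=\tilde d$. Let
$$\mathcal T=\{0,1,2\}\cup\{4j^2:1\le j\le k\},\qquad\omega_t=\prod_{t'\in\mathcal T\setminus\{t\}}(t-t')^{-1}.$$
By Lagrange interpolation, $\sum_t\omega_tP(t)=0$ for every polynomial $P$ of degree at most $k+1$.

Spread the signed mass $\omega_t$ uniformly over the strings of weight $t$ in $\{0,1\}^{4k^2}$. Let $\mu_1$ and $\mu_0$ be the normalized positive and negative parts. They have a common normalizer, which is at least $|\omega_0|$. The probability that a uniform string of weight $t$ shows a given pattern on $k$ coordinates is a polynomial in $t$ of degree at most $k$. Hence $\mu_0$ and $\mu_1$ have equal $k$-marginals.

For $t=4j^2$, direct multiplication gives
$$\frac{|\omega_t|}{|\omega_0|}=\frac{4\,(k!)^2}{(t-1)(t-2)\,(k+j)!\,(k-j)!}\le\frac4{(t-1)(t-2)}.$$
Since $\sum_j j^{-2}$ converges, both distributions have expected weight $O(1)$. Their entropy is therefore at most $\log(k+3)+O(1)\cdot\log(4k^2)$. □

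## C GUARANTEE OF ALGORITHM 1

Let $N=KH$ and $D^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. The probabilities of any event under $P$ and $P'$ differ by at most $D(P,P')$. A star refers to the true model.

A *bracket* for $\Theta$ is a finite set $\bar\Theta$ of nonnegative functions on trajectories with two properties:

- Every $M\in\Theta$ satisfies $M\le\bar M$ pointwise for some $\bar M\in\bar\Theta$.
- Every $\bar M\in\bar\Theta$ satisfies $\sum_\tau\pi(\tau)\bar M(\tau)\le1+N^{-2}$ for all $\pi$.

**Lemma 2.** *Let $\beta\ge\log(2e|\bar\Theta|/\delta)$. With probability $1-\delta$, for every $k\le K$ we have $M^*\in\Theta^k$, and every $M\in\Theta^k$ satisfies*
$$\sum_{j<k}\sum_{h=1}^HD^2\big(P_M^{\pi^{j,h}},P_*^{\pi^{j,h}}\big)\le3\beta.\tag{2}$$

*Proof.* Let episode $i$ use policy $\pi_i$ and produce $\tau_i$. Put $\rho_i(\bar M)=\sum_\tau\pi_i(\tau)\sqrt{\bar M(\tau)M^*(\tau)}$. For each $\bar M$, the processes
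$$\prod_i\frac{\bar M(\tau_i)}{(1+N^{-2})M^*(\tau_i)}\qquad\text{and}\qquad\prod_i e^{1-\rho_i(\bar M)}\sqrt{\frac{\bar M(\tau_i)}{M^*(\tau_i)}}$$
are nonnegative supermartingales. For the second we use $xe^{1-x}\le1$. By Ville's inequality and a union bound, with probability $1-\delta$ all of them stay below $e^{\beta-1}$.

The first bound shows that no model's log-likelihood exceeds that of $M^*$ by more than $\beta$. So $M^*$ is never removed.

Now let $M\in\Theta^k$ and $\bar M\ge M$. Over the first $k-1$ rounds, $\sum_i\log(\bar M(\tau_i)/M^*(\tau_i))\ge-\beta$. The second bound then gives $\sum_i(1-\rho_i(\bar M))\le\frac32\beta-1$. By $\sqrt{\bar M}\le\sqrt M+\sqrt{\bar M-M}$ and Cauchy–Schwarz, $\rho_i(\bar M)\le\rho_i(M)+1/N$. Finally, $D^2(P_M^{\pi_i},P_*^{\pi_i})=2(1-\rho_i(M))$. □

From now on we work on this event. Of the two models chosen in Step-1, let $M^k$ be the one farther from $M^*$ under $\pi^k$. Put $\mathrm{err}_k=\|P^{\pi^k}_{M^k}-P^{\pi^k}_*\|_1$.

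The sets $\Theta^k$ are nested. So, under any policy, any two models in $\Theta^K$ are within $2\,\mathrm{err}_k$ in $\ell_1$, for every $k\le K$. Their values then differ by at most $H\,\mathrm{err}_k$. The output $\hat\pi$ therefore satisfies
$$\sup_\pi V^\pi-V^{\hat\pi}\le2H\Big(\frac1K\sum_{k=1}^K\mathrm{err}_k^2\Big)^{1/2}.\tag{3}$$

## D PROOF OF THEOREM 2

### D.1 Proof of Lemma 1

Let $\gamma=\max_{|w|\le m}|\mathbf 1^\top T(w)f|$. If at most $m$ steps remain, the left side is at most $Z^m\gamma$ and we are done.

Otherwise put $j=h+m-1$. Fix a word $w=(e_h,\dots,e_{j-1})$ with actions $a_h,\dots,a_{j-1}$. We will prove
$$\|T(w)f\|_1\le2Z^m\Lambda^{m\tilde d}\gamma.\tag{4}$$
This suffices. Summing out steps $j,\dots,H$ bounds the left side of the lemma by $\sum_{|w|=m-1}\pi(w)\|T(w)f\|_1$. By (4), this is at most $2Z^{2m-1}\Lambda^{m\tilde d}\gamma\le\kappa\gamma$.

Define $f_h=f$ and $f_{t+1}=T_t(e_t)f_t$, and assume $f_j\ne0$. Entrywise,
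$$|f_{t+1}|\le\mathbb P_{t,a_t}|f_t|.\tag{5}$$
Fix a guesser that makes at most $m\tilde d$ mistakes for this window and these actions.

**Step 1 (The invariants).** We maintain a step $t\in[h,j]$ and an ordered list $C$ of conditions $\phi_i(x_{t'})=v$ with $t'\ge t$. Let $u(x)$ be the probability that the chain started from $x$ at step $t$, with actions $a_t,\dots,a_{j-1}$, satisfies $C$. Put $g(x)=f_t(x)u(x)$. We keep three invariants.

1. The list $C$ is in non-increasing order of steps. It has exactly $\tilde d$ conditions at each step in $(t,j]$, and at most $\tilde d$ at step $t$.
2. When the entries in $C$ are asked and revealed in order, every guess is wrong.
3. $\|g\|_1\ge\Lambda^{-|C|}\|f_j\|_1$.

They hold initially, with $t=j$ and $C$ empty.

If $g(x)\neq0$, then some feasible path has $x_t=x$ and satisfies $C$. Indeed, $f_t(x)\ne0$ and (5) give its part up to step $t$, and $u(x)>0$ gives the rest. In particular, invariants 2 and 3 imply $|C|\le m\tilde d$.

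**Step 2 (Cancellation forces a mistake).** We stop as soon as $|\mathbf 1^\top g|\ge\frac12\|g\|_1$. Suppose that we have not stopped. Then every state has $|g(x)|<\frac34\|g\|_1$.

Let $\hat x_i$ be the guess that would be made if $\phi_i(x_t)$ were asked next. The states other than $\hat x=(\hat x_1,\dots,\hat x_d)$ carry more than a quarter of $\|g\|_1$. Each of them disagrees with $\hat x$ somewhere. Hence there are $i$ and $v\ne\hat x_i$ with
$$\sum_{x:\,\phi_i(x)=v}|g(x)|\ge\frac{\|g\|_1}{4dq}=\frac{\|g\|_1}\Lambda.\tag{6}$$
By Step 1, some feasible path satisfies both $C$ and $\phi_i(x_t)=v$. On that path the guesser makes $|C|+1$ mistakes. Therefore $|C|<m\tilde d$.

**Step 3 (Query, or move back).** If $C$ has fewer than $\tilde d$ conditions at step $t$, append $\phi_i(x_t)=v$. By (6), the invariants are preserved.

Otherwise $(j-t+1)\tilde d=|C|<m\tilde d$, so $t>h$. Replace $t$ by $t-1$ and keep $C$. By (5), the new vector $g'$ satisfies
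$$\|g'\|_1=\sum_yu(y)\sum_x\mathbb P_{t-1}(y|x,a_{t-1})\,|f_{t-1}(x)|\ge\sum_yu(y)|f_t(y)|=\|g\|_1.$$
The invariants are again preserved. Each iteration lengthens $C$ or lowers $t$, so the procedure stops.

**Step 4 (The resulting test).** At termination, $\|f_j\|_1\le2\Lambda^{m\tilde d}|\mathbf 1^\top g|$. For each step in $[t,j]$, choose a query of size $\tilde d$ that covers the conditions of $C$ at that step. Fix any action $a_j$.

Then $\mathbf 1^\top g=\sum_{w'}\mathbf 1^\top T(w')f$. Here $w'$ ranges over the words that begin with $e_h,\dots,e_{t-1}$, continue with these queries and the actions $a_t,\dots,a_j$, and have outcomes consistent with $C$. There are at most $Z^m$ such words, each of length $m$. This proves (4). □

### D.2 From Lemma 1 to the Sample Bound

Rounding every initial and transition probability up to a multiple of $1/(2SHN^2)$ gives a bracket, because $(1+1/(2HN^2))^H\le1+N^{-2}$. We may therefore take
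$$\beta=HS^2A\log(2SHN^2+1)+\log(2e/\delta).$$

**Step 1 (Residuals).** Fix $M$ in Class 1. Let $L_h$ be the matrix with rows $\mathbf 1^\top T(w)$, indexed by the words from step $h$ of length at most $m+1$. Define $L_h^*$ likewise for $M^*$. With $\dagger$ denoting the pseudo-inverse, set
$$F_1=\Delta_1\mathbf 1^\top,\qquad F_h=L_h^\dagger L_h^*\ \ (2\le h\le H+1),\qquad R_h=L_h^*-L_hF_h.$$
Note that $R_{H+1}=0$.

For a history $\tau$ of length $h-1$, define
$$b(\tau)=T^*(\tau)\Delta_1^*,\qquad f(\tau)=F_hb(\tau),\qquad\varrho(\tau)=\|R_hb(\tau)\|_2.$$
The entries of $R_hb(\tau)$ are $M^*(\tau w)-\mathbf 1^\top T(w)f(\tau)$. Let $\bar b_h=b(\tau)/M^*(\tau)$ denote the true belief before step $h$.

**Step 2 (Residuals control the error).** Let $w$ be a word from step $h+1$ with $|w|\le m$. Comparing both terms below with $M^*(\tau ew)$ gives
$$\big|\mathbf 1^\top T(w)\big[f(\tau e)-T_h(e)f(\tau)\big]\big|\le\varrho(\tau e)+\varrho(\tau).$$
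For a full trajectory $\tau=(e_1,\dots,e_H)$, telescoping gives
$$M^*(\tau)-M(\tau)=\sum_{h=1}^H\mathbf 1^\top T(\tau_{h+1:H})\big[f(\tau_{1:h})-T_h(e_h)f(\tau_{1:h-1})\big].$$
Take absolute values, multiply by $\pi(\tau)$ and sum. Apply Lemma 1 to each bracketed vector. Since $\sum_e\pi(\tau e)=Z\pi(\tau)$ and $R_{H+1}=0$, we obtain
$$\|P_M^\pi-P_*^\pi\|_1\le\kappa(1+Z)\sum_{h=1}^H\mathbb E_*^\pi\|R_h\bar b_h\|_2.\tag{7}$$

**Step 3 (Exploration controls the residuals).** Let $U=(AQ)^{m+1}$ and $C_0=16(m+1)U$. Let $\bar b_h^M$ be the belief under $M$ after the same history, chosen arbitrarily if $M(\tau)=0$. Then
$$\|R_h\bar b_h\|_2\le\|L_h^*\bar b_h-L_h\bar b_h^M\|_2.$$
For $h=1$ this is an equality. For $h\ge2$, the left side is the distance from $L_h^*\bar b_h$ to the range of $L_h$.

The entries $p^*(w)$ and $p(w)$ of the two vectors on the right lie in $[0,1]$. So $(p^*-p)^2\le4(\sqrt{p^*}-\sqrt p)^2$. Under uniform queries and actions, the word $w$ has conditional probability $(AQ)^{-|w|}p(w)$. Summing over lengths $1,\dots,m+1$ and using data processing, we find that $\|R_h\bar b_h\|_2^2$ is at most $4(m+1)U$ times the $D^2$ between the two conditional laws of the uniformly explored future.

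For joint laws $P,P'$ of $(X,Y)$, the triangle inequality and data processing give $\mathbb E_PD^2(P_{Y|X},P'_{Y|X})\le4D^2(P,P')$. Hence
$$\mathbb E_*^{\pi^j}\|R_h\bar b_h\|_2^2\le C_0\,D^2\big(P_M^{\pi^{j,h}},P_*^{\pi^{j,h}}\big).\tag{8}$$

Also $\|R_h\|_F^2\le SC_0$. Indeed, any vector $(p(w))_w$ has squared norm at most $\sum_wp(w)\le(m+2)U$. Each column of $R_h$ is a projection of one such vector or a difference of two.

**Step 4 (Potential argument).** Let $\Sigma_h^k=\mathbb E_*^{\pi^k}[\bar b_h\bar b_h^\top]$, which has trace at most $1$. Let $W_h^k=I+\sum_{j<k}\Sigma_h^j$. Take $M=M^k$. By (2) and (8),
$$\sum_h\big\|R_h(W_h^k)^{1/2}\big\|_F^2\le C_0(HS+3\beta)\le4C_0\beta.$$
By (7) and Cauchy–Schwarz,
$$\mathrm{err}_k^2\le4\kappa^2(1+Z)^2C_0\beta\sum_h\operatorname{tr}\big((W_h^k)^{-1}\Sigma_h^k\big).$$
If $X\succeq0$ has trace at most $1$, then $\operatorname{tr}X\le2\log\det(I+X)$. So for each $h$, the traces sum over $k$ to at most $2\log\det W_h^{K+1}\le2S\log(1+K)$.

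Since $(1+Z)^2(m+1)Q^{m+1}\le\Lambda^{2m\tilde d}$, we conclude that
$$\sum_k\mathrm{err}_k^2\le128\,A^{m+1}\Lambda^{8m\tilde d}HS\beta\log(1+K).$$
Substituting into (3) and using $N=KH$ proves Theorem 2. □

## E PROOF OF THEOREM 3

A *monomial* is the indicator of a conjunction of conditions $\phi_i(s_t)=v$. We merge repeated conditions and discard monomials with contradictory ones.

**Lemma 3.** *For each $t<H$, there is a step $h(t)\ge1$ with $t-n<h(t)\le t$ such that the following holds. Take any monomial with at most $n$ conditions, all at steps $t$ and $t+1$. On trajectories with at most $c$ changes per step, it equals a signed sum of at most $2^{(c+1)n^2}$ monomials. Each of these has at most $n$ conditions, all at steps in $[h(t),H]$, with at most $c+1$ per step.*

*Proof.* First suppose $t+n\le H$, and set $h(t)=t$. If a step $t'$ holds at least $c+2$ conditions, apply (1) to $c+1$ of them. This writes the monomial as a signed sum of fewer than $2^{c+1}$ monomials. In each, at least one condition has moved to step $t'+1$, and at least one remains at $t'$.

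Repeat this operation. The occupied steps always form an interval of at most $n$ steps that begins at $t$ or $t+1$. So no condition passes step $t+n$, and each condition moves at most $n$ times. The recursion therefore has depth at most $n^2$.

If $t+n>H$, then $t>n$ because $H\ge2n$. In this case, move the conditions to earlier steps in the same way, and set $h(t)=t-n+1$. □

**Step 1 (Local laws determine the kernel).** Let $p_{t,a,G}(v|s)$ be the probability that $\phi_G(s_{t+1})=v$, given $s_t=s$ and $a_t=a$. Consider partial assignments $(G,v)$ with $|G|\le c$ and $v_i\ne\phi_i(s)$ for all $i\in G$. Write $s^{G\to v}$ for the modified state. Inclusion–exclusion over such assignments gives
$$\mathbb P_t(s^{G\to v}|s,a)=\sum_{(G',v')\supseteq(G,v)}(-1)^{|G'|-|G|}\,p_{t,a,G'}(v'|s).$$
So any two models in Class 2 satisfy
$$\|\mathbb P_t(\cdot|s,a)-\mathbb P'_t(\cdot|s,a)\|_1\le2^c\sum_{|G|\le c}\sum_v|p_{t,a,G}(v|s)-p'_{t,a,G}(v|s)|.\tag{9}$$

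Class 2 is a finite union of compact sets, one for each choice of parent sets. There are at most $E=(2dq)^c$ pairs $(G,v)$. Group the models by their parent sets and by their local probabilities rounded to multiples of $\eta=1/(2^{c+1}E^2HN^2)$. From each group take one model, and add $2^cE\eta$ to the probability of every transition that changes at most $c$ sub-states. By (9), this gives a bracket. We may take
$$\beta=HAE\big(p\log(d+1)+q^p\log(1+1/\eta)\big)+\log(2e/\delta).$$

**Step 2 (Error decomposition).** Consider indices $\xi=(t,a,G,v,J,u)$, where $|G|\le c$, $|J|\le2p$, and $v,u$ are assignments to $G,J$. There are at most $\Xi=HA(2dq)^n$ of them. Define
$$x_k(\xi)=\Pr\nolimits_*^{\pi^k}\big(\phi_J(s_t)=u,\ a_t=a\big).$$
If $J$ is the union of the parent sets of $(t,a,G)$ in $M^k$ and $M^*$, define
$$y_k(\xi)=\big|p^{M^k}_{t,a,G}(v|u)-p^*_{t,a,G}(v|u)\big|.$$
Otherwise let $y_k(\xi)=0$. Replacing the kernels one step at a time and using (9) gives
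$$\mathrm{err}_k\le2^c\sum_\xi x_k(\xi)\,y_k(\xi).\tag{10}$$

**Step 3 (Local errors are observable).** Fix $\xi$ with $y_k(\xi)\ne0$, and fix $j<k$. Let $\pi=\pi^{j,h(t)}$ and $D_j=D(P^\pi_{M^k},P^\pi_*)$.

From step $h(t)$ on, the queries of $\pi$ are uniform and independent of the states and actions. Since $\tilde d\ge c+1$, they cover all conditions of a monomial produced by Lemma 3 with probability at least $d^{-n}$. This probability is the same in both models. The event that the conditions are covered, that they hold, and that $a_t=a$ is observable.

By Lemma 3, it follows that for any $n$ or fewer conditions at steps $t$ and $t+1$, the probability that they hold and $a_t=a$ differs between the two models by at most $\Gamma D_j$. Here $\Gamma=2^{(c+1)n^2}d^n$.

Let $\mu$ and $\mu^*$ be the probabilities of $\{\phi_J(s_t)=u,\ a_t=a\}$ under $\pi$ in $M^k$ and $M^*$. Let $\lambda$ and $\lambda^*$ be the two local probabilities in the definition of $y_k(\xi)$. Applying the previous bound with and without the conditions $\phi_G(s_{t+1})=v$ gives
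$$\mu^*|\lambda-\lambda^*|\le|\mu^*-\mu|+|\mu\lambda-\mu^*\lambda^*|\le2\Gamma D_j.$$
The policy $\pi$ agrees with $\pi^j$ before step $h(t)$, and then takes at most $n$ uniform actions up to step $t$. So $x_j(\xi)\le A^n\mu^*$, and
$$x_j(\xi)\,y_k(\xi)\le2A^n\Gamma D_j.$$

**Step 4 (Potential argument).** By (2), for every $\xi$ and $k$,
$$y_k(\xi)^2\Big(1+\sum_{j<k}x_j(\xi)^2\Big)\le1+12A^{2n}\Gamma^2\beta.$$
For numbers $x_k\in[0,1]$, we have $\sum_kx_k^2/(1+\sum_{j<k}x_j^2)\le2\log(1+K)$. Combining these bounds with (10) and Cauchy–Schwarz gives
$$\sum_k\mathrm{err}_k^2\le2\cdot4^c\,\Xi^2\big(1+12A^{2n}\Gamma^2\beta\big)\log(1+K).$$
Substituting into (3) and using $N=KH$ proves Theorem 3. □
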